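# Root-Mean-Square Compilation of Coherent QFNNs: Query Cost, Precision, and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Each layer of the projector-overlap quantum feedforward neural network (QFNN) of Sum-Shik (2026) reflects about the state produced by the preceding layers. For degrees $d_1,\dots,d_L$, unfolding this recursion takes $\prod_\ell(1+2d_\ell)$ data-oracle calls. We determine how many calls are necessary.

At fixed error, the optimal cost is $\Theta\big(\prod_\ell\sqrt{1+2d_\ell+2d_\ell^2}\big)$, with constants independent of depth, width, degrees, and dimension. A layer is therefore charged its root-mean-square path length rather than its longest path. We also determine the optimal cost at every error $\varepsilon\le1/10$. For $L$ degree-one layers it is

$$\Theta\Big(\min\big\{3^L,\;5^{L/2}(\log 1/\varepsilon)^{1-\log_9 5}\big\}\Big),\qquad 1-\log_95=0.2675\ldots$$

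The upper bound is attained by an explicit quantum walk with one counter per layer. The lower bound already holds for a one-qubit input and one output bit.

**Keywords:** Quantum neural networks, alternating reflections, query complexity, transducers, Chebyshev polynomials

## 1 Introduction

A classical feedforward network stores each hidden layer, so the costs of its layers add. A coherent QFNN cannot do this. It reflects about its hidden state by undoing and redoing the whole preceding circuit, so the costs multiply. Proposition 11.3 of Sum-Shik (2026) counts $\prod_\ell(1+2d_\ell)$ oracle calls for that implementation, and leaves approximate reflections and other compilations aside.

The architecture suggests that this count may be wasteful. A layer exposes its Chebyshev responses by interfering an active arm with an idle arm. Half of the squared amplitude therefore passes through no reflection at all. This leads to our question: can the idle arm reduce the cost of depth?

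There are two obstacles. Later references can mix the arms of all earlier layers, so the reflection about a hidden state must be cheap on every input vector. Moreover, the available saving is less than a factor $\sqrt2$ per layer, so even a small constant overhead per layer would erase it.

We proceed from fixed to arbitrary precision.

1. We place the reflection circuit of a layer behind a partially transmitting mirror. The total squared amplitude sent to the previous layer is then at most the root-mean-square path length $\lambda_\ell$, for every unit input.
2. For arbitrary address weights and branch degrees, we prepare the hidden state with $O(\varepsilon^{-2}\prod_\ell\lambda_\ell)$ calls. This is optimal at small fixed error whenever longest and root-mean-square paths are comparable.
3. We realize the construction as a quantum walk and implement it to high precision.
4. When each layer has a common degree, we determine the cost at every precision up to absolute constants. Layer $\ell$ contributes $\lambda_\ell$ if $\prod_{i>\ell}(1+2d_i)\ge\log(1/\varepsilon)$, and contributes $1+2d_\ell$ otherwise.

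## 2 Relation to prior work

### 2.1 Recursions with current-state reflections

Unfolding is the usual implementation of nested amplitude amplification and double-bracket iterations (Brassard et al., 2002; Yoder et al., 2014; Gluza, 2024). Quantum dynamic programming trades its exponential circuit depth for $\varepsilon^{-L}e^{O(L)}$ input copies, under a convergence assumption (Son et al., 2025). Ito et al. (2026) obtain the optimal fixed-accuracy query cost of a particular nonlinear flow from a circuit tailored to its exact solution. Our upper bounds hold for all references and assume neither convergence nor a known solution.

That nonlinear dynamics can separate nearby states quickly is well known (Abrams and Lloyd, 1998; Childs and Young, 2016). Our lower bounds combine this idea with the polynomial method (Beals et al., 2001).

### 2.2 Variable running times and transducers

Root-mean-square costs appear in variable-time search (Ambainis, 2010). Las Vegas query complexity charges a call by the squared amplitude it receives, and transducers compose such charges without loss (Belovs and Yolcu, 2023; Belovs et al., 2024). We use their composition and catalyst-reuse arguments. Exact transducers for amplitude amplification and related reflections are given by Apers et al. (2026) and Cornelissen et al. (2026).

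Composing worst-case charges of the standard QFNN reflection does not give our rate, because that circuit charges some vectors at least $2d+\tfrac12$. The additional ingredient is the mirror of Lemma 4.1. Its matrix is the classical scattering matrix of an impedance step.

### 2.3 High precision

Chen et al. (2026) and An et al. (2026) obtain logarithmic precision dependence by combining different amounts of catalyst reuse. The general bound of An et al. is a resolvent norm times $\log(1/\varepsilon)$. Lemma 5.3 is a variant of their averaging method under an analytic hypothesis. A bound of product form would give at best $\log(1/\varepsilon)\prod_\ell\lambda_\ell$ here, which Theorem 6.3 improves.

## 3 The compilation problem

### 3.1 Layers and path lengths

Let $|\Phi_0\rangle=|\phi_x\rangle=U_x|0\rangle$, and write $R_\ell=I-2|\Phi_\ell\rangle\langle\Phi_\ell|$ and $R_Q=I-2Q$. Layer $\ell$ has address probabilities $w_j$, degrees $d_j\ge0$ that are not all zero, and orthogonal projectors $Q_j$ on the previously retained registers. We suppress the layer index where possible.

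Combine the address $j$ and the interference bit $c$ into a label $b=(j,c)$. Put $\omega_b=w_j/2$, $d_b=c\,d_j$, and $|\omega\rangle=\sum_b\sqrt{\omega_b}|b\rangle$. The layer produces

$$|\Phi_\ell\rangle=V\big(|\omega\rangle\otimes|\Phi_{\ell-1}\rangle\big),\qquad V=\sum_b|b\rangle\langle b|\otimes(R_{\ell-1}R_{Q_j})^{d_b}.\tag{1}$$

This is Eq. (86) of Sum-Shik (2026) before its final Hadamard. Those Hadamards can be postponed to the end by conjugating the later references.

Define the path-length operator $K=\sum_b(1+2d_b)|b\rangle\langle b|$ and

$$k_\ell=\|K\|,\qquad \lambda_\ell^2=\langle\omega|K^2|\omega\rangle=1+2\sum_jw_jd_j(d_j+1).$$

Set $\Lambda_\ell=\lambda_1\cdots\lambda_\ell$, $\Lambda=\Lambda_L$, and $B=\max_\ell k_\ell/\lambda_\ell$. Also put $\kappa_{i,\ell}=k_{i+1}\cdots k_\ell$. Empty products equal one.

A network has *common degrees* if all branches of layer $\ell$ have the same degree $d_\ell\ge1$. This is the setting of the source's query count. In that case

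$$k_\ell=1+2d_\ell,\qquad\lambda_\ell^2=\tfrac12(1+k_\ell^2)\ge5,\qquad B\le\sqrt2.$$

### 3.2 Data access

An algorithm knows the network and may call $U_x$ and $U_x^\dagger$, with or without control. For every unitary $U_x$, it must output a state within trace distance $\varepsilon$ of $|\Phi_L\rangle$. For given weights and degrees, let $q_\varepsilon$ be the least sufficient number of calls, maximized over references and finite work dimensions.

Unfolding gives $q_0\le\kappa_{0,L}$. Our algorithms use only one copy of $|\phi_x\rangle$ and controlled applications of $R_0$. Each of the latter costs two uncontrolled oracle calls.

## 4 Root-mean-square cost at fixed precision

### 4.1 A matched reflection

Fix a layer and put $P=|\Phi_\ell\rangle\langle\Phi_\ell|$. We first reflect about a different state, in which long paths have extra weight. Let

$$\mu=\langle\omega|K|\omega\rangle,\qquad|u\rangle=\mu^{-1/2}K^{1/2}|\omega\rangle,\qquad|\Psi\rangle=\mu^{-1/2}K^{1/2}|\Phi_\ell\rangle.$$

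Since $K$ commutes with $V$,

$$Y:=V\big(I-2|u\rangle\langle u|\otimes|\Phi_{\ell-1}\rangle\langle\Phi_{\ell-1}|\big)V^\dagger=I-2|\Psi\rangle\langle\Psi|.\tag{2}$$

As a circuit, $Y$ has $k$ *slots*, indexed in time order by the integers $|i|\le(k-1)/2$. Put $\Pi_i=\sum_{b:\,d_b\ge|i|}|b\rangle\langle b|$, so that $\Pi_0=I$. Slot $i\ne0$ applies $R_{\ell-1}$ controlled on $\Pi_i$. Slot $0$ applies it controlled on $|u\rangle\langle u|$. Between slots $i$ and $i+1$, the addressed reference reflection acts under the control $\Pi_i\Pi_{i+1}$. Write $Y_{<i}$ and $Y_{>i}$ for the parts of the circuit before and after slot $i$.

The *mirror* is the input-independent unitary

$$\begin{pmatrix}-\sigma&\tau\\ \tau&\sigma\end{pmatrix},\qquad\sigma=\frac{\lambda-K}{\lambda+K},\qquad\tau=\frac{2\sqrt{\lambda K}}{\lambda+K}.\tag{3}$$

**Lemma 4.1 (Matched reflection)** *Let $E=(\lambda/K)^{1/2}$, $A=E^{-1}P+E(I-P)$, and $A_i=\Pi_iY_{<i}A$. Then $YA=AR_\ell$, and*

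$$\begin{pmatrix}-\sigma&\tau\\ \tau&\sigma\end{pmatrix}\begin{pmatrix}I\\YA\end{pmatrix}=\begin{pmatrix}R_\ell\\A\end{pmatrix},\qquad\sum_iA_i^\dagger A_i=\lambda I.\tag{4}$$

*Proof.* The range of $E^{-1}P$ is spanned by $|\Psi\rangle$, and the range of $E(I-P)$ is orthogonal to it. Hence

$$YA=-E^{-1}P+E(I-P)=AR_\ell.$$

The identities $\tau E=I+\sigma$ and $\tau E^{-1}=I-\sigma$ give $-\sigma+\tau YA=I-2P$ and $A-\sigma YA=\tau$. This proves the first equation.

Put $D=(K-I)/2$. All gates except slot $0$ are block diagonal in $b$. The operators $Y_{<i}^\dagger\Pi_iY_{<i}$ therefore sum to $D$ over $i<0$ and to $YDY$ over $i>0$. The term $i=0$ is $I$, so the total is $\frac12(K+YKY)$. The cross terms in $A^\dagger KA+(YA)^\dagger K(YA)$ cancel, leaving

$$\sum_iA_i^\dagger A_i=PE^{-1}KE^{-1}P+(I-P)EKE(I-P)=\frac{PK^2P}{\lambda}+\lambda(I-P).$$

Finally, $PK^2P=\lambda^2P$. □

Thus a vector $\xi$ arriving at the mirror leaves as $R_\ell\xi$, while $A\xi$ circulates through $Y$. The mirror lowers the circulating amplitude on long paths and raises it on short ones.

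### 4.2 Composition through depth

**Theorem 4.2 (Root-mean-square upper bound)** *For arbitrary weights and degrees, and $0<\varepsilon\le1$,*

$$q_\varepsilon\le7\Lambda/\varepsilon^2.$$

*Proof.* For two oracles $x,y$, put $\Delta_\ell=I-R_\ell(x)R_\ell(y)$. The mirror is the same unitary for both, so Eq. (4) gives

$$\Delta_\ell=A_x^\dagger(I-Y_xY_y)A_y.$$

An input-independent gate preserves the inner product between the two runs. A call to $R_{\ell-1}$ with control projector $\Pi$ decreases it by the corresponding matrix element of $\Pi\otimes\Delta_{\ell-1}$. Telescoping over the slots yields

$$\Delta_\ell=\sum_iA_{i,x}^\dagger(I\otimes\Delta_{\ell-1})A_{i,y},$$

where $A_0$ is now replaced by $|u\rangle\langle u|A_0$. This replacement can only decrease the sum in Eq. (4). By induction, there are linear maps $Z_{\ell,x}$ with

$$\Delta_\ell=Z_{\ell,x}^\dagger(I\otimes\Delta_0)Z_{\ell,y},\qquad\|Z_{\ell,x}\|^2\le\Lambda_\ell.\tag{5}$$

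Apply the same telescoping to $V$ in Eq. (1). Its calls receive total squared amplitude $(\mu-1)/2\le(\lambda_\ell-1)/2$. Substituting Eq. (5) and summing over layers gives vectors $v_x$ such that

$$\langle\phi_x|\phi_y\rangle-\langle\Phi_L(x)|\Phi_L(y)\rangle=\langle v_x|I\otimes\Delta_0|v_y\rangle,\qquad\|v_x\|^2\le\sum_\ell\frac{\lambda_\ell-1}{2}\Lambda_{\ell-1}=\frac{\Lambda-1}{2}.$$

Pad $\phi_x$ with zero ancillas. The families $\phi_x\oplus(I\otimes R_0(x))v_x$ and $\Phi_L(x)\oplus v_x$ have equal inner products. Hence an input-independent unitary $\mathcal T$ maps the first to the second.

Now reuse the catalyst $v_x$ as in Belovs and Yolcu (2023). Split $\phi_x$ uniformly over $N$ clock values. For each value in turn, apply $I\otimes R_0$ to the second summand, and then apply $\mathcal T$ to that clock sector and the second summand. If the second summand initially held $v_x/\sqrt N$, every portion would be converted exactly and this vector would be returned. Starting with it empty gives error at most $2\|v_x\|/\sqrt N$. Take $N=\lceil2\Lambda/\varepsilon^2\rceil$. The number of calls is $1+2N\le7\Lambda/\varepsilon^2$. □

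### 4.3 A one-qubit hard instance

Let the work register be one qubit, and let $U_\theta$ be the real rotation through angle $\theta/2$. Choose every reference to be the projector $Q$ onto the work-qubit state $|0\rangle$. Put $z_\ell=2\langle\Phi_\ell|Q|\Phi_\ell\rangle-1$.

If a state makes angle $\vartheta$ with the range of $Q$, then $d$ reflection pairs rotate it to angle $(1+2d)\vartheta$. Writing $T_n$ for the Chebyshev polynomials, we obtain

$$z_\ell=G_\ell(z_{\ell-1}),\qquad G_\ell=\sum_b\omega_bT_{1+2d_b},\qquad f(\theta):=z_L=G_L\circ\cdots\circ G_1(\cos\theta).\tag{6}$$

For an algorithm with $q$ calls and error $\varepsilon$, let $p(\theta)$ be the expectation of $2Q-I$ in its output. This is a trigonometric polynomial of degree at most $2q$ in $\theta/2$, bounded by one. Correctness and Bernstein's inequalities (Boas, 1954) give, for real $\theta,t$,

$$|p(\theta)-f(\theta)|\le2\varepsilon,\qquad|p'(\theta)|\le q,\qquad|p(\theta+it)|\le e^{q|t|}.\tag{7}$$

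For $\varepsilon=0$, comparing degrees shows that $q_0=\kappa_{0,L}$. Unfolding is therefore optimal for exact preparation.

**Theorem 4.3 (Fixed-precision lower bound)** *If $\varepsilon\le1/(5B^2)$, then $q_\varepsilon\ge\Lambda/(6B)$.*

*Proof.* On $[-1,1]$ we have $|T_n'|\le T_n'(1)=n^2$ and $|T_n''|\le n^2(n^2-1)/3$. Apply Taylor's theorem at $1$ and average over $b$. For $s_\ell=1-z_\ell$ this gives

$$\lambda_\ell^2s_{\ell-1}-\tfrac16k_\ell^2(\lambda_\ell^2-1)s_{\ell-1}^2\le s_\ell\le\lambda_\ell^2s_{\ell-1}.$$

Thus $s_\ell/\Lambda_\ell^2$ is nonincreasing, and it drops by at most $\frac16B^2(\Lambda_\ell^2-\Lambda_{\ell-1}^2)s_0^2$ at layer $\ell$.

Choose $0<\theta\le\pi/(B\Lambda)$ with $\sin(\theta/2)=1/(B\Lambda)$. Then $s_0=2/(B\Lambda)^2$, and summing the drops gives $s_L\ge4/(3B^2)$. Since $f(0)=1$,

$$q\theta\ge p(0)-p(\theta)\ge\frac4{3B^2}-4\varepsilon\ge\frac8{15B^2}.\tag{8}$$

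The claim follows from $8/(15\pi)>1/6$. □

**Corollary 4.4 (Access by copies)** *For common degrees and fixed $0<\varepsilon\le1/10$, preparing $|\Phi_L\rangle$ from copies of $|\phi_x\rangle$ alone takes $\Theta(\Lambda^2)$ copies in the worst case.*

*Proof.* A controlled $R_0$ can be simulated to diamond-norm error $\eta$ using $O(1/\eta)$ copies (Lloyd et al., 2014; Kimmel et al., 2017). Apply this to the $O(\Lambda)$ reflections of Theorem 4.2, with $\eta$ a small multiple of $1/\Lambda$. Conversely, $m$ copies of the two inputs in Eq. (8) are at trace distance at most $\sqrt m/(B\Lambda)$, which forces $m=\Omega(\Lambda^2)$. □

## 5 An explicit high-precision walk

Theorem 4.2 does not bound the gate cost of $\mathcal T$, and its precision dependence is polynomial. We now address both points.

### 5.1 Stability of the matched reflection

Closing the mirror around an operator $X$ gives

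$$\mathcal M(X)=-\sigma+\tau X(I-\sigma X)^{-1}\tau.$$

Since $\|\sigma\|<1$ and the mirror is unitary, $\mathcal M$ maps contractions to contractions. Lemma 4.1 says that $A=(I-\sigma Y)^{-1}\tau$ and $\mathcal M(Y)=R_\ell$.

**Lemma 5.1 (Stability)** *Obtain $\widetilde Y$ from $Y$ by adding to each slot gate an operator $\Xi_i=\Pi_i\Xi_i\Pi_i$ of norm at most $\eta$. If $3k\eta<1$, then $I-\sigma\widetilde Y$ is invertible and*

$$\|\mathcal M(\widetilde Y)-R_\ell\|\le\frac{\lambda\eta}{1-3k\eta}.$$

*Proof.* Put $H=A^\dagger(\widetilde Y-Y)A$. For unit vectors $\xi,\xi'$, define

$$a_i=\|A_i\xi\|,\qquad a_i'=\|\Pi_iY_{>i}^\dagger A\xi'\|=\|A_iR_\ell\xi'\|.$$

The last equality uses $Y=Y^\dagger$, $YA=AR_\ell$, and the fact that slot $i$ commutes with $\Pi_i$. Both sequences have squared norm $\lambda$. Expand $\widetilde Y-Y$ and group its terms by their first and last perturbed slots:

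$$|\langle\xi'|H|\xi\rangle|\le\eta\sum_ia_ia_i'+\eta^2\sum_{i<n}(1+\eta)^{n-i-1}a_ia_n'.$$

Cauchy–Schwarz, applied for each value of $n-i$, gives

$$\|H\|\le\lambda\eta(1+\eta)^{k-1}\le\frac{\lambda\eta}{1-k\eta}.\tag{9}$$

Next, $(I-\sigma\widetilde Y)A=\tau(I-CH)$, where

$$C=\tau^{-1}\sigma(A^\dagger)^{-1}=\tau^{-1}\sigma(I-Y\sigma)\tau^{-1}=\frac{\lambda-K}{2\lambda}+2|g\rangle\langle g|,\qquad|g\rangle=\frac{(\lambda-K)|\Phi_\ell\rangle}{2\sqrt{\lambda\mu}}.$$

Because $\lambda^2\le k\mu$, we have $2\|g\|^2=\lambda/\mu-1\le k/\lambda$. Hence $\|C\|\le2k/\lambda$, and Eq. (9) gives $\|CH\|<1$. This proves invertibility. The resolvent identity now yields

$$\mathcal M(\widetilde Y)-\mathcal M(Y)=\tau(I-Y\sigma)^{-1}(\widetilde Y-Y)(I-\sigma\widetilde Y)^{-1}\tau=H(I-CH)^{-1}.$$

Insert the bounds on $H$ and $C$. □

### 5.2 The walk and its return function

Choose $r\ge0$. Layers $1,\dots,r$ use the mirror (3) and are called *matched*. Later layers are *unmatched*: they use $\sigma=0$, $\tau=I$, and $|u\rangle=|\omega\rangle$, so that $Y=R_\ell$. In both cases $\mathcal M(Y)=R_\ell$.

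Give each layer a counter whose values are its slot indices and a rest symbol $\star$. Set $W_0=R_0$. The unitary $W_\ell$ consists of two operations.

1. Apply $W_{\ell-1}$ if counter $\ell$ holds a nonzero slot index, or if it holds $0$ and the branch register is in $|u\rangle$.
2. If all lower counters are at rest, act as follows, controlled on $b$. Shift counter $\ell$ cyclically through $-d_b,\dots,d_b$, fixing its other values. Apply $R_{Q_j}$ on each move $i\to i+1$, but not on the closing move $d_b\to-d_b$. Then apply the mirror to the ordered pair of counter values $(\star,-d_b)$.

One step $W_\ell$ uses a single controlled $R_0$. For each layer it also uses one controlled reference multiplexor and a bounded number of preparations of $|u\rangle$, counter operations, and branch-controlled two-level rotations. With common degrees, $|u\rangle$ is the original address state tensored with a one-qubit state.

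Let $\Pi_\star$ project onto all counters being at rest. Following Grünbaum et al. (2013), define on its range the first-return function

$$S_\ell(\zeta)=\sum_{t\ge1}\zeta^t\,\Pi_\star W_\ell\big((I-\Pi_\star)W_\ell\big)^{t-1}\Pi_\star.$$

A path first spends one step at the mirror. It then waits in each active slot until the lower walk first returns. In slot $0$, the component orthogonal to $|u\rangle$ moves on after one step. Summing over the number of round trips gives

$$S_0(\zeta)=\zeta R_0,\qquad S_\ell(\zeta)=\zeta\,\mathcal M\big(Y(\zeta)\big).\tag{10}$$

Here $Y(\zeta)$ is the circuit $Y$ with $R_{\ell-1}$ replaced by $S_{\ell-1}(\zeta)$, and with the inactive part of slot $0$ multiplied by $\zeta$. By induction, $S_\ell$ is rational and contractive on the closed unit disc, and $S_\ell(1)=R_\ell$.

**Lemma 5.2 (Analytic continuation)** *Put*

$$a=\sum_{i=0}^r\Lambda_i^{-1},\qquad\delta^{-1}=16a\Big(1+\sum_{i=1}^rk_i\Lambda_{i-1}\Big).$$

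*For $\ell\ge r$, the function $S_\ell$ has no pole in $|\zeta-1|\le\delta$, and $\|S_\ell(\zeta)\|\le4^{\kappa_{r,\ell}}$ there. With common degrees, $\delta^{-1}\le100\Lambda_r$.*

*Proof.* Define $\eta_0=\delta$ and

$$\eta_i=\delta+\frac{\lambda_i\eta_{i-1}}{1-4k_i\eta_{i-1}}.$$

We claim that $\delta\le\eta_i\le2a\delta\Lambda_i$ for $i\le r$. If this holds below $i$, then $\sum_{n\le i}4k_n\eta_{n-1}\le\frac12$. The denominators so far are therefore positive, with product at least $\frac12$. Dividing the recurrence by $\Lambda_i$ and unrolling it proves the claim.

Equation (10) and Lemma 5.1 now give, inductively on the disc,

$$\|S_i(\zeta)-R_i\|\le\delta+(1+\delta)\frac{\lambda_i\eta_{i-1}}{1-3k_i\eta_{i-1}}\le\eta_i.$$

The last step uses $\delta\le k_i\eta_{i-1}$. Since $\eta_r\le1/8$, we have $\|S_r\|\le2$.

An unmatched layer introduces no inverse. It turns a bound $2^m$, with $m\ge1$, into $2^{k_im+1}$. As $k_i\ge3$, the quantity $m+\frac12$ grows by a factor at most $k_i$. This proves the bound on $S_\ell$.

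With common degrees, geometric summation gives $a\le2$ and $1+\sum_ik_i\Lambda_{i-1}\le2\sqrt2\,\Lambda_r$. □

### 5.3 Extracting the reflection and the state

**Lemma 5.3 (Extraction)** *Let $S(\zeta)=\sum_{t\ge1}S^{(t)}\zeta^t$ be the first-return function of a unitary $W$. Suppose that $S$ is analytic near $\Omega=\{|\zeta|\le1\}\cup\{|\zeta-1|\le\delta\}$, where $0<\delta\le\frac12$. Suppose also that $\|S\|\le M$ on $\Omega$, with $M\ge2$, and that $S(1)$ is unitary. For $0<\eta<1$, one can implement $S(1)$ to error $\eta$ using $O(\delta^{-1}\log(M/\eta))$ controlled applications of $W^{\pm1}$. The surrounding circuit depends only on $\delta,M,\eta$, and $\Pi_\star$.*

*Proof.* Let $n=\lceil8/\delta\rceil$ and $N=mn$, with $m\ge1$ chosen below. Let $X$ be a sum of $m$ independent uniform variables on $\{0,\dots,n-1\}$. Let $X'$ be independent of $X$ and uniform on $\{0,\dots,N-1\}$. Put

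$$\widetilde S=\sum_{t\ge1}\Pr[X+X'\ge t]\,S^{(t)}.$$

The coefficient of $\zeta^j$ in $(S(\zeta)-S(1))/(1-\zeta)$ is $\sum_{t\le j}S^{(t)}-S(1)$. Cauchy's formula therefore gives

$$\widetilde S-S(1)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{S(\zeta)-S(1)}{1-\zeta}\,\mathbb E\big[\zeta^{-X-X'}\big]\frac{d\zeta}{\zeta}.$$

On this contour, $1\le|\zeta|\le2$ and $|\zeta-1|\ge\delta$, so

$$\Big|\frac1n\sum_{j=0}^{n-1}\zeta^{-j}\Big|\le\frac{\delta}{2|\zeta-1|}\le\frac12.$$

Also $\oint\delta|\zeta-1|^{-2}|d\zeta|\le2\pi+\pi^2/2$. Use the first bound for one summand of $X$ and the second for the others. This gives $\|\widetilde S-S(1)\|\le4M2^{-m}$.

To realize $\widetilde S$, use a clock to form the direct sum of an initially empty walk space and $2N$ bins. Each bin is a copy of the range of $\Pi_\star$. For $t=1,\dots,2N$, swap bin $t$ with that range in the walk space, apply $W$, and swap again. The block from bin $s$ to bin $j$ is $S^{(j-s+1)}$ for $j\ge s$, and zero otherwise.

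Take input coefficients $\alpha_s=1/N$ for $s\le N$ and zero afterwards. Take output coefficients $\beta_j=\Pr[X\ge j+1-N]$, which vanish for $j>2N$. Then

$$\sum_s\alpha_s\beta_{s+t-1}=\Pr[X+X'\ge t],\qquad\|\alpha\|\|\beta\|\le\sqrt2.$$

Preparing and unpreparing the normalized clock states takes $O(N)$ gates. With one more qubit for rescaling, we obtain a unitary with block $\widetilde S/2$.

One round of oblivious amplitude amplification (Berry et al., 2015) uses this unitary or its inverse three times and produces the block

$$\tfrac32\widetilde S-\tfrac12\widetilde S\widetilde S^\dagger\widetilde S=S(1)+O(M2^{-m}).$$

Since $S(1)$ is unitary, the amplitude outside this block is $O(\sqrt{M2^{-m}})$. A suitable $m=O(\log(M/\eta))$ completes the proof. □

**Lemma 5.4 (One reflection per layer)** *One controlled application of $R_\ell$ converts $|\Phi_{\ell-1}\rangle$ exactly into $|\Phi_\ell\rangle$.*

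*Proof.* Write $|\Phi_\ell\rangle=(|e_0\rangle+|e_1\rangle)/\sqrt2$ according to the interference bit. The unit vector $|e_0\rangle=\sum_j\sqrt{w_j}|j,0\rangle|\Phi_{\ell-1}\rangle$ is obtained by appending a fixed state, and $R_\ell|e_0\rangle=-|e_1\rangle$. Controlling $R_\ell$ on an ancilla in $|-\rangle$ gives $(|0\rangle|e_0\rangle+|1\rangle|e_1\rangle)/\sqrt2$. A CNOT from the interference qubit clears the ancilla. □

**Corollary 5.5 (Explicit compilation for arbitrary branches)** *For $\varepsilon\le\frac12$, every hidden state (1) can be prepared to error $\varepsilon$ with $O(L^3B\Lambda\log(L/\varepsilon))$ walk steps.*

*Proof.* Implement each $R_\ell$ with $r=\ell$ and error $\varepsilon/L$. Lemma 5.2 gives $\delta^{-1}\le16(L+1)^2B\Lambda$ and $M=4$. Apply Lemmas 5.3 and 5.4. □

**Remark 5.6 (Residual layers)** Suppose each layer puts weight $\nu/L$ on degree-one branches and the rest on a degree-zero branch. Then $\Lambda\le e^{2\nu}$ and $B\le3$. For fixed $\nu$ and $\varepsilon$, Theorem 4.2 gives a query cost independent of depth, and Corollary 5.5 gives polynomially many walk steps. Unfolding takes $3^L$ calls.

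## 6 Optimal cost at every precision

Assume common degrees throughout this section. For $h>0$, define

$$F_\ell(h)=\prod_{\substack{1\le i\le\ell\\ \kappa_{i,\ell}\ge h}}\lambda_i\prod_{\substack{1\le i\le\ell\\ \kappa_{i,\ell}<h}}k_i.$$

In particular, $F_L(1)=\Lambda$. We write $\asymp$ for equality up to absolute constant factors.

**Lemma 6.1 (Regularity)** *For $h'\ge h>0$ and $\ell\le L$,*

$$F_\ell(h)\le F_\ell(h')\le\sqrt2\,(h'/h)^{1/3}F_\ell(h),\qquad F_\ell(h)\le\sqrt2\,(0.7)^{L-\ell}F_L(h).$$

*Proof.* At most $1+\log_3(h'/h)$ indices satisfy $h\le\kappa_{i,\ell}<h'$. Each raises the product by a factor at most $\sqrt2<3^{1/3}$. This proves the first statement.

For the second, note that $F_L(h)\ge F_\ell(h/\kappa_{\ell,L})\prod_{i>\ell}\lambda_i$. Apply the first statement and use $k_i^{1/3}/\lambda_i\le\sqrt2\cdot3^{-2/3}<0.7$. □

The same product governs the growth of the hard instance (6) off the real axis. For $t>0$, put $t_0=t$ and define positive numbers $t_\ell$ by

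$$\cosh t_\ell=\tfrac12\big(\cosh t_{\ell-1}+\cosh(k_\ell t_{\ell-1})\big).$$

The map $\varphi(t)=t_L$ is an increasing bijection of $(0,\infty)$.

**Lemma 6.2 (Growth in a strip)** *For real $\theta$, we have $|f(\theta+it)|\le f(it)=\cosh\varphi(t)$. If $y=\varphi(t)\ge1$, then $y/t\asymp F_L(y)$.*

*Proof.* Let $\mathcal E_t=\{z:|z-1|+|z+1|\le2\cosh t\}$. This is the image of the strip $|\operatorname{Im}\theta|\le t$ under the cosine, so $T_k$ maps $\mathcal E_t$ into $\mathcal E_{kt}$. By convexity of $|z-1|+|z+1|$, the polynomial $G_\ell=(T_1+T_{k_\ell})/2$ maps $\mathcal E_{t_{\ell-1}}$ into $\mathcal E_{t_\ell}$. Since $|z|\le\cosh t_L$ on $\mathcal E_{t_L}$, the first claim follows.

Put $\gamma_\ell=t_\ell/t_{\ell-1}$. We have

$$\lambda_\ell\le\gamma_\ell\le k_\ell,\qquad\gamma_\ell\le\lambda_\ell e^{t_\ell^2/2},\qquad k_\ell\le\gamma_\ell(1+2/t_\ell).\tag{11}$$

The first pair follows from convexity and monotonicity of $s\mapsto\cosh\sqrt s$. For the next inequality, $s^2/2\le\cosh s-1\le(s^2/2)\cosh s$ gives

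$$\gamma_\ell^2\le\lambda_\ell^2\cosh(k_\ell t_{\ell-1})\le\lambda_\ell^2e^{t_\ell^2},$$

because $k_\ell t_{\ell-1}\le\sqrt2\,t_\ell$. The last inequality follows from $e^{k_\ell t_{\ell-1}}\le4e^{t_\ell}$.

The sequence $t_\ell$ grows by a factor at least $\sqrt5$ at each step. Hence $\sum_{t_\ell\le1}t_\ell^2$ and $\sum_{t_\ell>1}1/t_\ell$ are bounded by absolute constants. Equation (11) then gives

$$y/t=\prod_{\ell=1}^L\gamma_\ell\asymp\prod_{\ell\ge1:\,t_\ell\le1}\lambda_\ell\prod_{\ell\ge1:\,t_\ell>1}k_\ell.\tag{12}$$

If $t_\ell\le1$, then $\kappa_{\ell,L}\ge y/t_\ell\ge y$. If $t_\ell>1$, the last inequality of Eq. (11) gives $\kappa_{\ell,L}\le C_1y/t_\ell$ for an absolute constant $C_1$. Thus Eq. (12) and $F_L(y)$ use different factors only where $1<t_\ell\le C_1$. There are $O(1)$ such indices, and each changes the product by at most $\sqrt2$. □

**Theorem 6.3 (Optimal query cost of coherent depth)** *For every depth, all widths and address weights, all common degrees $d_1,\dots,d_L\ge1$, and every $0<\varepsilon\le1/10$,*

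$$q_\varepsilon\asymp F_L\big(\log(1/\varepsilon)\big).$$

*The upper bound uses $O(\sum_\ell\log k_\ell)$ additional qubits. Per oracle call, it uses $O(L)$ controlled reference multiplexors and address preparations, and a number of further one- and two-qubit gates polynomial in the number of qubits.*

*Proof.* Put $h=\log(1/\varepsilon)$.

*Upper bound.* We first implement $R_\ell$ to error $e^{-h'}$, for any $h'\ge1$, with $O(F_\ell(h'))$ calls. Let $r$ be the number of indices $1\le i\le\ell$ with $\kappa_{i,\ell}\ge h'$. These indices form an initial segment, so $F_\ell(h')=\Lambda_r\kappa_{r,\ell}$.

If $r=0$, unfold $R_\ell$ exactly. Otherwise match only the first $r$ layers. Lemmas 5.2 and 5.3 give cost

$$O\big(\Lambda_r(\kappa_{r,\ell}+h')\big)=O\big(F_\ell(h')\big),$$

because $h'\le\kappa_{r,\ell}$.

Now apply Lemma 5.4 successively, implementing the controlled $R_\ell$ with $h_\ell=h+L-\ell+1$. The errors sum to less than $\varepsilon$. By Lemma 6.1,

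$$\sum_\ell F_\ell(h_\ell)\le2F_L(h)\sum_\ell(L-\ell+2)^{1/3}(0.7)^{L-\ell}=O(F_L(h)).$$

The gate count follows from the description of the walk and Lemma 5.3. The counters and the clock can be reused, and the clock has $O(\kappa_{0,L})$ values. This gives the qubit count.

*Lower bound.* Put $y=h/C_2$, where $C_2$ is a large absolute constant. If $y<3$, then $F_L(h)=O(\Lambda)$ by Lemma 6.1, and Theorem 4.3 applies.

Otherwise let $t=\varphi^{-1}(y)$. Lemmas 6.1 and 6.2 give

$$\frac{t}{\varphi^{-1}(h)}\asymp\frac{y\,F_L(h)}{h\,F_L(y)}\le\sqrt2\,C_2^{-2/3}.$$

Fix $C_2$ so that the left side is at most $\frac12$. Then $\varphi(2t)\le h$.

Suppose that an algorithm for the hard instance makes $q\le y/(2t)$ calls. By Eq. (7) and Lemma 6.2, $|f-p|$ is at most $2e^{-h}$ on the real axis. On the line $\operatorname{Im}\theta=2t$, it is at most $e^h+e^y\le2e^h$. The function $f-p$ is entire and periodic, so Hadamard's three-lines theorem gives $|f(it)-p(it)|\le2$. Hence

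$$\cosh y\le2+e^{y/2},$$

which is false for $y\ge3$. Therefore $q>y/(2t)\asymp F_L(y)\asymp F_L(h)$. □

**Corollary 6.4 (Constant degree)** *Suppose every branch in every layer has degree $d\ge1$. Put $k=1+2d$ and $\lambda=\sqrt{1+2d+2d^2}$. For $0<\varepsilon\le1/10$,*

$$q_\varepsilon\asymp\min\Big\{k^L,\;\lambda^L\big(\log(1/\varepsilon)\big)^{1-\log_k\lambda}\Big\}.$$

*Proof.* Exactly $\min\{L,\lceil\log_kh\rceil\}$ factors of $F_L(h)$ equal $k$. Removing the ceiling changes the product by at most $\sqrt2$. □

## 7 Discussion and outlook

The bounds are worst-case over references, and a particular trained network may be cheaper. The hard instance uses subsystem projectors. We have not determined the cost when every reference must have rank one on the complete retained space. For unequal branch degrees, Theorems 4.2 and 4.3 agree at small fixed error when $B$ is bounded, but the full precision dependence remains open.

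The gain is asymptotic in depth. Our constants are too large to improve the two-layer circuits simulated by Sum-Shik (2026). The lower bound also limits the unit-cost reflection model used for that paper's depth separation: no compilation from the data oracle realizes it in general with subexponential overhead.

## 8 Conclusion

The idle arm of a coherent QFNN reduces the cost of depth by an exponential factor. For degree-one layers, exact preparation takes $3^L$ oracle calls, while fixed-error preparation takes $\Theta(5^{L/2})$ calls or $\Theta(5^L)$ input copies. At error $\varepsilon$, only about the last $\log_3\log(1/\varepsilon)$ layers are charged their longest path. Every earlier layer is charged its root-mean-square path length.
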